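# A Short Proof of the Logarithmic Regret Bound for `Dec_UCB`, with a Corrected Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits `Dec_UCB`, the decentralized bandit algorithm of Zhu, Mulle, Smith and Liu, for independent rewards in $[0,1]$ whose means are common to all agents. Their main theorem asserts that, on a strongly connected graph, an arm with gap $\Delta$ costs each agent at most $16\log T/(3\Delta)$ plus an explicit additive term. We give a short proof, from two deterministic lemmas and Hoeffding's inequality, of a bound with the same logarithmic term and a larger additive term. The proof lowers the asymptotic coefficient from $16/3$ to $4/3$, so it yields the original inequality for all sufficiently large $T$. Some such change is unavoidable: we construct instances with many arms in which the original inequality is false at a finite horizon. The same proof gives a corrected form of their theorem for undirected graphs.

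## 1 Introduction

In a decentralized multi-armed bandit problem, $N$ agents choose among the same $M$ arms and communicate over a graph. Zhu, Mulle, Smith and Liu [1] proposed `Dec_UCB` for this problem. Each agent averages its reward estimates with those of its neighbors and follows an upper confidence bound (UCB) rule. The rule is overridden when the agent has sampled some arm much less often than another agent has. Theorem 1 of [1] bounds each agent's regret on a strongly connected graph with logarithmic coefficient $16/3$, against $8$ in the classic bound for UCB1 [3].

**Technical Challenges:** The proof in [1] writes each estimate as a linear combination of all past rewards, bounds every coefficient, and deduces a variance proxy. The computation is long and leaves three gaps:

- The coefficients depend on the rewards through the sampling times, but are treated as constants.
- The tail bound needs a large sample count, which is not verified for the optimal arm.
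- An agent's forced pulls are charged to its own estimation errors, although other agents cause them.

**Contributions:** Throughout, rewards are independent, lie in $[0,1]$, and have means common to all agents.

1. We give a proof that uses neither the individual coefficients nor a count of forced pulls. One argument covers strongly connected directed graphs and connected undirected graphs (Theorem 1).
2. We recover the inequality of [1, Theorem 1] for all $T$ beyond a threshold that depends only on $M$ and the graph. For every $T$, we recover it with a larger additive term (Corollary 1).
3. We do not prove that inequality for every $T$ with its original additive term, because that statement is false (Proposition 2). The counterexample is in the appendix and plays no part in the proof of the upper bound.
4. For undirected graphs, we show that the smallest neighborhood in the network must replace the agent's own neighborhood in [1, Theorem 2] (Corollary 2 and Proposition 1).

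**Related Work:** The closest work is [1]. Its journal successor [2] treats further algorithms, and our counterexamples concern the statements of [1] only. The forcing rule and identity (8) below already appear in [4]. Comparing two agents by summing their counts over the arms is an idea from [4, 1], where it sits inside a proof by contradiction. Lemma 1 uses it directly.

Bounding a consensus error by a geometric convolution is standard in distributed optimization [5]. For a different bandit algorithm, [6] shows that imperfect mixing costs only a term independent of $T$. The reward table, and the device of charging each sample size at most once, come from single-agent analysis [7, Section 4.6 and Chapter 8].

## 2 Problem Formulation

There are $N\ge2$ agents and $M\ge2$ arms. The neighbor graph $\mathbb G$ is strongly connected and has a self-arc at each vertex. Agent $i$ receives information from the set $\mathcal N_i$, which contains $i$, so $|\mathcal N_i|\ge2$. Let $d_{j,i}$ be the distance from $j$ to $i$, and let $d$ be the diameter.

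Each pair $(i,k)$ has an i.i.d. sequence of rewards in $[0,1]$ with mean $\mu_k$, and these sequences are independent. The $n$th pull of arm $k$ by agent $i$ returns the $n$th term. We write $\hat\mu_{i,k}(n)$ for the average of the first $n$ terms, whether or not they are ever observed. Arm 1 is optimal, and $\Delta_k=\mu_1-\mu_k$.

Each agent pulls every arm once at time $0$, and one arm at each later time. If $n_{i,k}(t)$ counts the pulls of arm $k$ by agent $i$ up to time $t$, then $\sum_k n_{i,k}(t)=t+M$. The regret is

$$R_i(T)=\sum_{k:\Delta_k>0}\Delta_k\,\mathbf E\big(n_{i,k}(T)-1\big).\tag{1}$$

## 3 Algorithm

We recall `Dec_UCB` from [1].

**Counters and estimates:** Let $\bar x_{i,k}(t)=\hat\mu_{i,k}(n_{i,k}(t))$. Starting from $m_{i,k}(0)=1$ and $z_{i,k}(0)=\bar x_{i,k}(0)$, the agents compute

$$m_{i,k}(t+1)=\max\Big\{n_{i,k}(t+1),\ \max_{j\in\mathcal N_i}m_{j,k}(t)\Big\},\tag{2}$$

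$$z_k(t+1)=Wz_k(t)+\bar x_k(t+1)-\bar x_k(t).\tag{3}$$

Here $z_k$ and $\bar x_k$ are vectors indexed by the agents, and $W$ is a stochastic matrix with $w_{ij}>0$ exactly when $j\in\mathcal N_i$.

**Decision making:** Let $\mathcal A_i(t)=\{k:n_{i,k}(t)\le m_{i,k}(t)-M\}$. If this set is nonempty, agent $i$ pulls a randomly chosen member at time $t+1$. We call this pull *forced*. Otherwise the agent makes a *free* pull of an arm maximizing the *index* $z_{i,k}(t)+C_{i,k}(t)$, where

$$C_{i,k}(t)=\sqrt{\alpha_i\log t/n_{i,k}(t)},\qquad C_{i,k}(0)=0.$$

**Designs:** Two choices are made in [1].

- The *directed design* has $w_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $\alpha_i=4/3$.
- The *undirected design*, for undirected $\mathbb G$, has $w_{ij}=1/\max\{|\mathcal N_i|,|\mathcal N_j|\}$ for neighbors $j\ne i$, and $\alpha_i=3/|\mathcal N_i|$.

Since $W$ is irreducible with positive diagonal, the Perron–Frobenius theorem gives a probability vector $v$ with $v^\top W=v^\top$, and constants $c>0$ and $\rho\in(0,1)$, such that

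$$\big|[W^t]_{ij}-v_j\big|\le c\rho^t\qquad\text{for all } i,j \text{ and } t\ge0.\tag{4}$$

### 3.1 Results

For the directed design, Theorem 1 of [1] asserts that

$$R_i(T)\le\sum_{k:\Delta_k>0}\Big(\max\Big\{\frac{16\log T}{3\Delta_k^2},\,L,\,2(M^2+2Md+d)\Big\}+\frac{2\pi^2}{3}+M^2+(2d-1)M\Big)\Delta_k.\tag{5}$$

There (4) is used with $\rho=\rho_2$, the second largest eigenvalue modulus of $W$. The constant $L$ is the least number such that $3\rho_2^{t/(12N\lceil c\rceil)}\le\rho_2/(24N\lceil c\rceil t)$ for all $t\ge L$. For the undirected design, Theorem 2 of [1] asserts (5) with $12/|\mathcal N_i|$ in place of $16/3$.

Put $\underline\alpha=\min_i\alpha_i$, $\overline\alpha=\max_i\alpha_i$, $n_k^*(t)=\max_i n_{i,k}(t)$, and

$$D=(M-1)^2+d+1,\qquad K=\frac{Nc}{1-\rho},\qquad\Lambda=64K^2+4D+8.$$

**Theorem 1.** *Suppose that $\mathbb G$ is strongly connected and all agents run `Dec_UCB` with $\underline\alpha\ge\frac83\|v\|_2^2$. Then, for every $T\ge1$, every $\epsilon\in(0,1)$, and every arm with $\Delta_k>0$,*

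$$\mathbf E\,n_k^*(T)\le\frac{\overline\alpha\log T}{(1-\epsilon)^2\Delta_k^2}+\frac{\Lambda}{\epsilon^2\Delta_k^2}+e^{16D/\underline\alpha}+3.\tag{6}$$

**Corollary 1.** *Consider the directed design on a strongly connected graph. There are constants $\Gamma$ and $T_0$, depending only on $M$ and $\mathbb G$, such that every agent satisfies*

$$R_i(T)\le\sum_{k:\Delta_k>0}\Big(\frac{16\log T}{3\Delta_k^2}+\Gamma\Big)\Delta_k\qquad\text{for all }T\ge1.$$

*For $T\ge T_0$ the term $\Gamma$ can be dropped, so (5) holds. Moreover,*

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\sum_{k:\Delta_k>0}\frac{4}{3\Delta_k}.$$

**Corollary 2.** *For the undirected design on a connected graph,*

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\sum_{k:\Delta_k>0}\frac{3}{\Delta_k\min_j|\mathcal N_j|}.$$

*Hence the inequality of [1, Theorem 2] holds for all large $T$ whenever $|\mathcal N_i|<4\min_j|\mathcal N_j|$.*

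**Remark 1.** Theorem 1 allows any rule for choosing within $\mathcal A_i(t)$. If the choice is uniform, then (6) also holds with $e^{16M/\underline\alpha}$ as the exponential term and $O(K^2+NMD)$ in place of $\Lambda$. For the directed design, the only term that is not polynomial is then $e^{12M}$. □

**Lower Bounds:** The next two results limit what can be proved about this algorithm.

**Proposition 1.** *Let $\mathbb G$ be strongly connected, and let there be two arms with constant rewards $\mu_1>\mu_2$. Then every agent satisfies $\liminf_{T\to\infty}R_i(T)/\log T\ge\overline\alpha/\Delta_2$.*

Thus the asymptotic coefficients in both corollaries are attained. It also follows that [1, Theorem 2] fails whenever $|\mathcal N_i|>4\min_j|\mathcal N_j|$, for example at the center of a star with nine agents.

**Proposition 2.** *For every sufficiently large integer $\ell$, there is an instance of the directed design with $M=\ell^{20}$ arms and reward distributions common to all agents, with the following properties. The quantities $N$, $K$, $L$ and $\max_{k\ge2}1/\Delta_k$ are all $M^{O(1)}$, yet at $T=\lfloor e^{\ell^3}\rfloor$ every agent has $R_i(T)\ge T^{1-o(1)}$.*

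In these instances the right side of (5) is $M^{O(1)}$, so (5) is false. No additive term polynomial in these parameters can repair it.

## 4 Analysis and Proofs

We compare every agent's estimate with one common average and count the increases of $n_k^*$. Sections 4.1–4.3 contain the whole proof of Theorem 1 and Corollary 1. Section 4.4 treats undirected graphs.

### 4.1 A Common Average

Define $Y_k(n)=\sum_jv_j\hat\mu_{j,k}(n)$. For fixed $n$, this is a sum of independent terms, and for each $j$, $n$ of these terms lie in $[0,v_j/n]$. Hoeffding's inequality [8] therefore gives, for either sign and any $\gamma\ge0$,

$$\mathbf P\big(\pm(Y_k(n)-\mu_k)\ge\gamma\big)\le\exp\big(-2n\gamma^2/\|v\|_2^2\big).\tag{7}$$

The agents' decisions do not enter $Y_k(n)$, so adaptive sampling causes no difficulty.

### 4.2 Exploration Consistency and Disagreement

Set all counts to zero at negative times. Unrolling (2) expresses $m_{i,k}(t)$ as the maximum of $n_{j,k}(t-r)$ over all walks from any $j$ to $i$, where $r$ is the length of the walk. Counts are nondecreasing, so

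$$m_{i,k}(t)=\max_jn_{j,k}(t-d_{j,i}).\tag{8}$$

Call $t$ a *record* of arm $k$ if $n_k^*(t+1)>n_k^*(t)$.

**Lemma 1.** *At each record $t$ of arm $k$, some agent $i$ with $n_{i,k}(t)=n_k^*(t)$ chooses $k$ freely. Moreover, $n_k^*(t)-n_{j,k}(t)\le D$ for all $j,k,t$.*

**Proof:** At a record, an agent $i$ with the largest count chooses $k$. By (8), $m_{i,k}(t)\le n_{i,k}(t)$, so this pull is not forced.

The difference $n_k^*-n_{j,k}$ can grow only at a record, so it suffices to bound it just after one. If $t<d$, then $n_k^*(t+1)\le d+1\le D$. Otherwise, $\mathcal A_i(t)=\emptyset$ and (8) give

$$n_{i,l}(t)\ge n_{j,l}(t-d)-(M-1)\qquad\text{for every arm } l.$$

Summing over $l\ne k$ yields

$$t+M-n_{i,k}(t)\ge t-d+M-n_{j,k}(t-d)-(M-1)^2.$$

Hence $n_k^*(t+1)=n_{i,k}(t)+1\le n_{j,k}(t+1)+D$. ∎

Averages of the first $n$ and first $n'$ terms of a sequence in $[0,1]$ differ by at most $|n-n'|/\max\{n,n'\}$. Lemma 1 thus implies, for any agent $i$,

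$$\big|v^\top\bar x_k(t)-Y_k(n)\big|\le\min\{1,D/n\},\qquad n=n_{i,k}(t).\tag{9}$$

Next define the *disagreement* $e_k(t)=\max_i|z_{i,k}(t)-v^\top\bar x_k(t)|$.

**Lemma 2.** *On every run, $\sum_{t\ge0}e_k(t)^2\le2K^2$.*

**Proof:** Let $\delta_j(s)=\bar x_{j,k}(s)-\bar x_{j,k}(s-1)$, with $\bar x_{j,k}(-1)=0$. By (3),

$$z_{i,k}(t)=\sum_j\sum_{r=0}^t[W^r]_{ij}\,\delta_j(t-r).\tag{10}$$

Replacing $[W^r]_{ij}$ by $v_j$ turns this sum into $v^\top\bar x_k(t)$. So (4) gives

$$e_k(t)\le c\sum_j\sum_{r=0}^t\rho^r|\delta_j(t-r)|.$$

The $n$th sample moves a sample mean by at most $1/n$, so $\sum_s\delta_j(s)^2\le\sum_nn^{-2}<2$. The triangle inequality in $\ell^2$ now gives $\|e_k\|_2\le\sqrt2\,Nc/(1-\rho)$. ∎

### 4.3 Strongly Connected Graphs

**Proof of Theorem 1:** Let $t_0=e^{16D/\underline\alpha}$. Call $t$ *bad* if $t<t_0$, or if

$$Y_1(s)\le\mu_1-\tfrac34\sqrt{\underline\alpha\log t/s}\quad\text{for some }1\le s\le t+1.$$

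By (7) and $\underline\alpha\ge\frac83\|v\|_2^2$, each $s$ contributes probability at most $t^{-3}$. The expected number of bad times is therefore at most

$$t_0+1+\sum_{t\ge2}(t+1)t^{-3}<t_0+2.$$

Suppose that $t$ is not bad. Fix an agent $i$ and let $s=n_{i,1}(t)$. The error in (9) for arm 1 is at most $\sqrt{D/s}\le\frac14\sqrt{\underline\alpha\log t/s}$. Therefore

$$z_{i,1}(t)+C_{i,1}(t)\ge\mu_1-e_1(t).\tag{11}$$

Now $n_k^*(T)-1$ is the number of records $t<T$ of arm $k$, and distinct records have distinct values of $n=n_k^*(t)$. Put $n_0=\overline\alpha\log T/((1-\epsilon)\Delta_k)^2$. At most $n_0$ records have $n<n_0$.

Consider a record that is not bad and has $n\ge n_0$. The agent $i$ of Lemma 1 chooses $k$ freely, and $C_{i,k}(t)\le(1-\epsilon)\Delta_k$. By (11) and (9),

$$\mu_1-e_1(t)\le z_{i,k}(t)+C_{i,k}(t)\le Y_k(n)+\frac Dn+e_k(t)+(1-\epsilon)\Delta_k.$$

With $\gamma=\epsilon\Delta_k/4$, this reads

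$$4\gamma\le\big(Y_k(n)-\mu_k\big)+\frac Dn+e_k(t)+e_1(t).\tag{12}$$

So one of the four terms is at least $\gamma$.

- For the first term, by (7), the expected number of such $n$ is at most $\sum_{n\ge1}e^{-2n\gamma^2}\le1/(2\gamma^2)$.
- For the second, there are at most $D/\gamma\le D/(4\gamma^2)$ such $n$.
- For each of the last two, by Lemma 2, there are at most $2K^2/\gamma^2$ such $t$.

These bounds sum to $\Lambda/(\epsilon\Delta_k)^2$. Adding the initial pull, the $n_0$ early records and the bad times gives (6). ∎

**Proof of Corollary 1:** Every entry of $W$ is at most $1/2$, so $v_j=\sum_iv_iw_{ij}\le1/2$ and $\|v\|_2^2\le1/2$. Hence Theorem 1 applies with $\alpha_i=4/3$. Letting $T\to\infty$ and then $\epsilon\to0$ gives the asymptotic bound.

Taking $\epsilon=1/3$ gives

$$\mathbf E\,n_k^*(T)\le\frac{3\log T+9\Lambda}{\Delta_k^2}+e^{12D}+3.$$

Since $\Delta_k\le1$, this is at most $16\log T/(3\Delta_k^2)$ once $\log T\ge\frac37(9\Lambda+e^{12D}+3)$, which defines $T_0$. For general $T$, either $9\Lambda\le\frac73\log T$, or $n_k^*(T)-1\le T\le e^{4\Lambda}$. By (1), we may take $\Gamma=e^{4\Lambda}+e^{12D}+3$. ∎

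**Proof of Remark 1:** In the proof of Theorem 1, take $\gamma=\epsilon\Delta_k/5$ and $t_0=e^{16M/\underline\alpha}$. Also call $t$ bad if

$$\min_jn_{j,1}(t)\le\min\{D/\gamma,\ n_1^*(t)-M\}.$$

At all other times, the error in (9) for arm 1 is at most $\max\{\gamma,\sqrt{M/s}\}$. So (11) loses at most $\gamma$, and (12) is unchanged.

At the new bad times, $n_1^*(t)\le2D/\gamma$ by Lemma 1. Hence at most $2dD/\gamma$ of them have $n_1^*(t)>n_1^*(t-d)$. At each remaining one, by (8), some agent with $n_{j,1}(t)\le D/\gamma$ has $1\in\mathcal A_j(t)$. That agent pulls arm 1 with conditional probability at least $1/M$. There can be at most $ND/\gamma$ such pulls, so the expected number of these times is at most $NMD/\gamma$. ∎

### 4.4 Undirected and Connected Graphs

**Proof of Corollary 2:** Here $W$ is symmetric, so $\|v\|_2^2=1/N$, while $\alpha_i\ge3/N$. Apply Theorem 1, let $T\to\infty$, and then let $\epsilon\to0$. ∎

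The matching lower bound holds for either design.

**Proof of Proposition 1:** All estimates are exact. Fix a run. If $n_2^*(T)>\sqrt T$, then Lemma 1 gives $n_{i,2}(T)>\sqrt T-D$, which is more than enough.

Otherwise, for large $T$, there is $t\in[T/2,T)$ such that nobody pulls arm 2 at times $t-d+1,\dots,t+1$. By (8), $m_{j,2}(t)=n_2^*(t)$ for all $j$. An agent with the fewest pulls of arm 2 has the most pulls of arm 1, so its pull of arm 1 at time $t+1$ is free. Hence the counts of arm 2 at time $t$ differ by at most one. The same then holds for arm 1, so every agent chooses freely.

In particular, an agent $j$ with $\alpha_j=\overline\alpha$ freely chooses arm 1. Since $n_{j,1}(t)\ge T/2-\sqrt T$,

$$\sqrt{\overline\alpha\log t/n_{j,2}(t)}\le\Delta_2+o(1),$$

uniformly over runs. Lemma 1 gives $n_{i,2}(T)\ge(1-o(1))\,\overline\alpha\log T/\Delta_2^2$ for every $i$. ∎

## 5 Conclusion

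The regret bound for `Dec_UCB` follows from two deterministic lemmas. The largest count of an arm grows only through free pulls and stays close to all other counts, and the disagreement is square summable. For the directed design with uniform forced choices, the worst-case additive term grows at most exponentially in $M$ and faster than any polynomial. We have not determined its exact order.

## Appendix: Proof of Proposition 2

In the construction, an influential agent receives a few poor rewards from the optimal arm. It is then forced to pull a suboptimal arm at every step, so it cannot correct its sample mean.

All asymptotic notation refers to $\ell\to\infty$, and all times are at most $T=\lfloor e^{\ell^3}\rfloor$. Ties may be broken arbitrarily.

### A.1 The Instance

**Graph:** Let $M=\ell^{20}$, $q=\ell^{30}$ and $\lambda=1/(q+2)$. Join two hubs $h$ and $b$, and attach $q$ leaves to each. All edges are bidirectional, so $d=3$. Let $\mathcal H$ consist of $h$ and its leaves, and let $\mathcal B$ consist of $b$ and its leaves.

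With the directed design, $W$ is reversible and $v_j$ is proportional to $|\mathcal N_j|$. Thus $\nu:=v_h=v_b=1/(6-8\lambda)\ge1/6$.

On vectors that are constant on each set of leaves, and are symmetric or antisymmetric between the two sides, $W$ acts on the pair (hub value, leaf value) by

$$\begin{pmatrix}2\lambda&1-2\lambda\\1/2&1/2\end{pmatrix}\qquad\text{or}\qquad\begin{pmatrix}0&1-2\lambda\\1/2&1/2\end{pmatrix},$$

respectively. The first matrix has eigenvalues $1$ and $2\lambda-1/2$. The second is nonnegative, and its square has row sums at most $1-\lambda$. All other eigenvalues of $W$ equal $1/2$, so $1/2\le\rho_2\le\sqrt{1-\lambda}$.

Reversibility gives $|[W^t]_{ij}-v_j|\le\sqrt{v_j/v_i}\,\rho_2^t$ [9, Section 12.2]. Hence (4) holds with $\rho=\rho_2$ and $c=\sqrt q$. It follows that $K=O(M^4)$ and $L=M^{O(1)}$.

Write $p_i(t)=[W^t]_{ih}$, and set $p_i(t)=0$ for $t<0$. Splitting the indicator vector of $h$ into its symmetric and antisymmetric parts gives, for $t\ge0$,

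$$\begin{aligned}|p_i(t)-\nu|&\le(1-\lambda)^{\lfloor t/2\rfloor}&&\text{for all }i,\\ p_i(t)&\ge\nu-2^{-t}&&\text{for }i\in\mathcal H,\\ p_i(t)&\le\min\{\nu+2^{-t},\lambda t\}&&\text{for }i\in\mathcal B.\end{aligned}\tag{13}$$

The bound $\lambda t$ holds because the Markov chain $W$ changes sides with probability at most $\lambda$ per step. The same bounds, with the sides exchanged, hold for $[W^t]_{ib}$. For $t\ge M^2/4$, both $p_i(t)$ and $[W^t]_{ib}$ equal $\nu+O(M^{-2})$.

**Rewards:** Let $\mu_1=1/2$ and $\mu_2=1/2-1/M$. For $k=1,2$, the reward equals $\mu_k+1/4$ or $\mu_k-1/4$ with probability $M^{-8}$ each, and equals $\mu_k$ otherwise. The other arms, called *fillers*, have the constant reward $\mu_3=1/2-2/M$.

**The event:** Let $E$ be the event that the following all hold.

1. The first $\ell^2$ rewards of $b$ from arm 1 equal $\mu_1-1/4$.
2. The first $\ell$ rewards of $h$ from arm 2 equal $\mu_2-1/4$, and the next $\ell$ equal $\mu_2+1/4$.
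3. The bound $|\hat\mu_{j,k}(n)-\mu_k|\le M^{-6}$ holds for all $n\ge2\ell$ when $(j,k)=(h,2)$, and for all $n\ge1$ when $(j,k)\notin\{(h,2),(b,1)\}$.

For i.i.d. variables $U_n$, Doob's maximal inequality for the reversed martingale of sample means [10, Chapter 4] states that

$$\mathbf P\Big(\sup_n|U_1+\dots+U_n|/n>\theta\Big)\le\mathbf E|U_1|/\theta.$$

Given the first two conditions, the third therefore fails with probability at most $NM^{-2}\le1/2$. Thus

$$\mathbf P(E)\ge\tfrac12M^{-8(\ell^2+2\ell)}=T^{-o(1)}.$$

### A.2 The Run

Fix reward sequences in $E$, and alter them so that *every* reward of $b$ from arm 1 equals $\mu_1-1/4$. We show that the altered run satisfies $n_1^*(T)\le M$ and $n_{b,1}(T)\le\ell^2$. It then never reads an altered reward, so it coincides with the true run up to time $T$. This gives $R_i(T)\ge\mathbf P(E)(T-M)/M=T^{1-o(1)}$, as required.

Let $\tau$ be the time at which $n_{h,2}$ reaches $2\ell$, and let $\delta(s)=\bar x_{h,2}(s)-\bar x_{h,2}(s-1)$. For $1\le s\le\tau$, these increments are nonnegative, and they vanish while $n_{h,2}\le\ell$. If $\tau$ is finite, they sum to $1/4$, and $\delta(\tau)=1/(8\ell-4)$.

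By summation by parts in (10), and by (4), the errors in condition 3 change any estimate by at most $M^{-6}(N+2K)=O(M^{-2})$. Therefore

$$z_{i,1}(t)=\mu_1-\tfrac14[W^t]_{ib}+O(M^{-2}),\tag{14}$$

$$z_{i,2}(t)=\mu_2-\tfrac14p_i(t)+\sum_{s=1}^{\tau}p_i(t-s)\delta(s)+O(M^{-2}).\tag{15}$$

Estimates of fillers are exact, so an arm with index below $\mu_3$ is never chosen freely. Write $C(t,n)=\sqrt{4\log t/(3n)}$. A choice *at count $n$* is made when the agent has already pulled that arm $n$ times.

**Step 1: $n_1^*(T)\le M$, $n_2^*(M^4)\le M$, and $n_{h,2}(M^4)\le\ell$.**

A count of $M$ requires $t\ge M-1$. For $M-1\le t\le M^2/4$, each agent has a filler with count at most $M/2$. Its index exceeds $1/2+C(t,M)+1/M$. For $t\ge M^2/4$, we have $z_{i,1}(t)\le\mu_1-1/25$ and $C(t,M)=o(1)$. So arm 1 is never chosen freely at count $M$, and Lemma 1 gives the first claim.

While $n_{h,2}\le\ell$, the same argument applies to arm 2. During that period $n_2^*\le M$, so $h$ is not forced to pull arm 2. Nor does $h$ choose it freely at count $\ell$ when $t\le M^4$, because then $p_h(t)\ge1/7$ and $C(t,\ell)=o(1)$. This proves the other two claims.

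**Step 2: Only arm 2 is ever forced, and not before time $M^4$.**

By Step 1, it suffices to exclude fillers. Suppose that no filler has entered any set $\mathcal A_i$ before time $t$. Up to time $t$ we have $m_{i,2}-n_{i,2}\le M$, because $m_{i,2}$ grows by at most one per step and a lag of $M$ triggers a pull of arm 2.

Two agents' counts of arm 2 thus differ by at most $M+3$, and their total filler counts differ by at most $2M+3$. From decision time 2 on, a freely chosen filler is a least pulled one, so each agent's own filler counts differ by at most two. Hence all filler counts in the network differ by at most $7<M$, and no filler enters any $\mathcal A_i(t)$.

It also follows that, for $t\ge M^4$, every filler has count at least $M^3/2$ and index at most $\mu_2-1/(2M)$.

**Step 3: Agents in $\mathcal H$ do not choose arm 1 at any time $t\ge M^4$.**

Each $i\in\mathcal H$ chooses some arm at count $\ell^5$ at a time $t<M\ell^5$. This choice is free by Step 2. At that time all estimates are at most $1/2+O(M^{-2})$, while $z_{i,1}(t)\ge1/2-\lambda t/4-O(M^{-2})$. Comparing indices gives

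$$C(t,n_{i,1}(t))\le C(t,\ell^5)+\ell^{-5}\le2C(t,\ell^5).$$

So $n_{i,1}(t)\ge\ell^5/4$. From time $M^4$ on, this agent's index for arm 1 is at most $\mu_1-1/25+O(1/\ell)<\mu_3$.

**Step 4: Side $\mathcal H$ switches to arm 2 before side $\mathcal B$ does.**

By Steps 2 and 3, from time $M^4$ on, an agent in $\mathcal H$ chooses arm 2 whenever its index exceeds $\mu_2-1/(2M)$. For $e^\ell\le t<\tau$, the index of $h$ for arm 2 is at least $\mu_2-1/4-O(M^{-2})+\sqrt{2/3}$. Hence $M^4<\tau\le e^\ell+2\ell$.

For $t\ge M^2/4$, equation (15) becomes

$$z_{i,2}(t)=\mu_2+\sum_{s=1}^\tau\big(p_i(t-s)-\nu\big)\delta(s)+O(M^{-2}).\tag{16}$$

If $i\in\mathcal H$ and $t\ge\tau+M$, then (13) gives $z_{i,2}(t)\ge\mu_2-O(M^{-2})$. So every agent in $\mathcal H$ chooses arm 2 at every time $t\ge\tau+M$.

Put $t_*=\tau+4M$, and let $i\in\mathcal B$ and $M^2/4\le t\le t_*$. By (13), each factor $p_i(t-s)-\nu$ in (16) is at most $2^{-M}$. The term $s=\tau$ is at most

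$$\frac{4\lambda M-\nu}{8\ell-4}\le-\frac1{50\ell}.$$

Since $C(t,M)=O(\ell^{-8})$, the index of arm 2 at any count of at least $M$ is below $\mu_3$. Together with Step 1, this shows that no agent in $\mathcal B$ freely chooses arm 2 at such a count up to time $t_*$.

**Step 5: Agent $b$ is forced at every time $t\ge t_*$.**

Let $y(t)=\max_{j\in\mathcal H}n_{j,2}(t-d_{j,b})$. We claim that

$$n_{i,2}(t)\le\max\{M,\ y(t-1)-M+1\}\qquad\text{for } i\in\mathcal B,\ t\le t_*.$$

The claim holds at $t=0$. Suppose it holds at time $t<t_*$. Every path from $\mathcal H$ to $\mathcal B$ passes through $b$, so (8) gives $m_{i,2}(t)\le\max\{M,y(t)\}$. A forced pull then leaves a count of at most $y(t)-M+1$. By Step 4, a free pull of arm 2 leaves a count of at most $M$. The claim follows by induction.

By Step 4, $y(t+1)=y(t)+1$ for $t\ge\tau+M+2$. Thus $y(t_*)\ge2M$, and the claim gives $n_{b,2}(t_*)\le y(t_*)-M$. Since $n_{b,2}$ grows by at most one per step,

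$$n_{b,2}(t)\le y(t)-M\le m_{b,2}(t)-M\qquad\text{for all } t\ge t_*.$$

So $b$ chooses only arm 2 from time $t_*$ on.

Finally, for $t<t_*\le e^{2\ell}$, agent $b$ does not choose arm 1 at count $\ell^2$. Such a choice would be free by Step 2, but by (13) and (14) the index would be at most $\mu_1-1/28+O(\ell^{-1/2})<\mu_3$. Hence $n_{b,1}(T)\le\ell^2$, which completes the proof. ∎
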